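\documentclass[journal,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}

\begin{document}

\title{An Elementary Proof of Uniqueness for Blind FROG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind Frequency-Resolved Optical Gating (FROG) characterizes two
ultra-short pulses by recording the power spectrum of their product at
every relative delay. Bendory, Sidorenko and Eldar showed that if one pulse
is band-limited, then this trace and the two individual power spectra
determine almost every pair, up to trivial ambiguities. The known proofs
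rest on the classification of the ambiguities of one-dimensional phase
retrieval by the roots of a polynomial. This letter gives a short proof
that needs no phase retrieval theory. The longest lag of an autocorrelation
shows that two rows of the trace have the same phase errors, and a
$2\times2$ determinant shows that these errors are constant. The
exceptional set is explicit and depends only on the measured power spectra.
A separate short argument treats ordinary FROG.
\end{abstract}

\section{Introduction}

Optical detectors record intensities, so the phase of a field has to be
computed from magnitudes. This task is called \emph{phase retrieval}. In
one dimension a single power spectrum is shared by many unrelated signals,
and further measurements are required \cite{survey}. For ultra-short laser
pulses they are commonly supplied by Frequency-Resolved Optical Gating
(FROG), in which a pulse is gated by a delayed copy of itself or, in blind
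FROG, by a second unknown pulse \cite{trebino}.

Following an analysis of the continuous model in \cite{seifert}, Bendory,
Sidorenko and Eldar \cite{bse} proved that the discrete blind FROG trace
and the two power spectra determine almost all pairs of signals of which
one is band-limited. They regard each row of the trace as a separate phase
retrieval problem, solve it by a theorem of Beinert and Plonka
\cite[Theorem 3.4]{bp}, and join the rows through a linear system for the
unwrapped phases. Most of the work lies in the cited theorem. Its proof
lists all solutions by reflecting polynomial roots in the unit circle,
separates them by a case analysis of symmetric polynomials, and transfers
the exceptional set from roots to signals.

Later papers need fewer measurements and dispense with the power spectra,
at the cost of longer proofs. Ordinary FROG is treated in \cite{bee} by a
recursion on intersecting circles, and an aperiodic blind model is treated
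in \cite{blind}. The closest later result is that of Bendory, Cheng and
Edidin \cite{bce}, whose model is the present one with time and frequency
exchanged. Their proof relies on the algebraic geometry of root reflections
developed in \cite{edidin}.

The purpose of this letter is to prove the theorem of \cite{bse} without
solving any row on its own. The new observation is that two rows whose
distance equals the width of the band necessarily have the same phase
errors. Comparing them is a \emph{linear} problem, with two equations in
two unknowns at each step. Beyond the discrete Fourier transform (DFT), the
proof uses only the fact that the zero set of a nonzero polynomial has
measure zero. It also gives more than \cite{bse}: for almost all power
spectra, uniqueness holds for \emph{every} choice of the spectral phases.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:result}
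states the theorem. Section~\ref{sec:proof} contains its entire proof, and
Section~\ref{sec:discussion} offers some closing remarks.

\section{Model and Background}\label{sec:model}

Let $\bx_1,\bx_2\in\mathbb{C}^N$, with indices taken modulo $N$. Put
$\omega=e^{2\pi j/N}$ and denote the DFT by
$\hx[\ell]=\sum_n\bx[n]\omega^{-\ell n}$. As in the theorem of \cite{bse},
all delays are measured (the delay step is $L=1$). The blind FROG trace is
then $\bZ[k,m]=|\bY[k,m]|^2$, where
\begin{equation}\label{eq:Y}
\bY[k,m]=\sum_{n=0}^{N-1}\bx_1[n]\,\bx_2[n+m]\,\omega^{-kn}.
\end{equation}
Ordinary FROG is the case $\bx_1=\bx_2$. By the \emph{data} of a pair we
mean the triple $(\bZ,|\hx_1|,|\hx_2|)$.

A \emph{band of width $d$} is a set $\{\ell_0,\dots,\ell_0+d\}$ of $d+1$
cyclically consecutive frequencies. A spectrum has at least
$\lceil(N-1)/2\rceil$ consecutive zeros exactly when it is supported in a
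band of width $d<N/2$. The pairs for which $\hx_1$ has this property form a
finite union of subspaces, one for each band of width
$\lfloor(N-1)/2\rfloor$. ``Almost all'' refers to Lebesgue measure on each
of these subspaces.

Three ingredients of the proof are borrowed. The description of the trace
by rows is from \cite{seifert,bse}, and the last step is a multiplicative
form of the last step of \cite{bse}. Reading an autocorrelation inward from
its longest lag is a classical device for short-time Fourier magnitudes
with a known window \cite{nawab}; the longest lag is also used in
\cite[Section V-C]{blind}.

\section{Uniqueness Result}\label{sec:result}

We first recall the \emph{trivial ambiguities}; see \cite{bse,bee}. They
are verified in the Appendix.

\begin{prop}\label{prop:trivial}
The data are unchanged by the following operations:
\begin{enumerate}
\item multiplying each signal by its own global phase;
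\item shifting both signals by the same integer;
\item if the spectra lie in bands of widths $d_1,d_2$ with $d_1+d_2<N$,
shifting both signals by the same real amount, that is, multiplying the
$p$th coefficient of each band by $\zeta^p$, where $|\zeta|=1$;
\item if $\bx_1=\bx_2=\bx$, the conjugate reflection
$\bx[n]\mapsto\overline{\bx[-n]}$.
\end{enumerate}
\end{prop}

The first assertion below is the theorem of \cite{bse}. The second makes it
explicit and applies to narrower bands as well.

\begin{thm}\label{thm:main}
Among the pairs for which $\hx_1$ has at least $\lceil(N-1)/2\rceil$
consecutive zeros, almost all are determined by $\bZ$, $|\hx_1|$ and
$|\hx_2|$, up to trivial ambiguities.

More precisely, fix a band of width $d$ with $1\le d<N/2$. Suppose that the
support of $\hx_1$ is exactly this band, and that the numbers
$b_q:=\hx_2[q]$ are nonzero and satisfy
\begin{equation}\label{eq:generic}
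|b_k^2\,b_{k-d+t}\,b_{k+d-t}|\neq|b_{k-d}\,b_{k+d}\,b_{k-t}\,b_{k+t}|
\end{equation}
for all $k$ and all integers $1\le t\le d/2$. Then every pair
$\bx_1',\bx_2'\in\mathbb{C}^N$ with the same data has the form
\[
\bx_i'[n]=e^{j\psi_i}\bx_i[n-n_0],\qquad i=1,2,
\]
for some $\psi_1,\psi_2\in\mathbb{R}$ and $n_0\in\mathbb{Z}$.
\end{thm}

Pairs in which the second signal is also band-limited form a set of measure
zero in Theorem~\ref{thm:main}. In particular, the corollary on ordinary
FROG in \cite{bse} needs its own argument. The following complement is
proved in the Appendix and plays no role in the proof of the theorem.

\begin{prop}\label{prop:frog}
Fix bands of widths $1\le d_1,d_2<N/2$. Up to trivial ambiguities,
\begin{enumerate}
\item almost every pair with spectra in these bands is determined by its
data;
\item almost every $\bx$ with spectrum in the first band is determined by
its ordinary FROG trace and $|\hx|$.
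\end{enumerate}
\end{prop}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We begin with the precise assertion. Let the band start at $\ell_0$, and
for $0\le p\le d$ put
\[
a_p:=\hx_1[\ell_0+p],\qquad \bS_k[p]:=a_p\,b_{k-p}\neq0.
\]
Expanding $\bx_1$ in \eqref{eq:Y} by the inverse DFT gives
\begin{equation}\label{eq:rows}
N^2\,\bZ[k+\ell_0,m]=\Big|\sum_{p=0}^{d}\bS_k[p]\,\omega^{-mp}\Big|^2.
\end{equation}
The right-hand side is a linear combination of the functions
$m\mapsto\omega^{-ms}$, $|s|\le d$, which are linearly independent because
$2d<N$. Hence the trace determines the coefficients
\begin{equation}\label{eq:R}
\bR_k[s]=\sum_{p=0}^{d-s}\bS_k[p+s]\,\overline{\bS_k[p]},
\qquad 0\le s\le d.
\end{equation}

A second pair with the same data has Fourier coefficients $\alpha_pa_p$ and
$\beta_qb_q$, where $|\alpha_p|=|\beta_q|=1$ and $\beta_{q+N}=\beta_q$.
Passing to this pair multiplies $\bS_k[p]$ by the \emph{phase error}
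\[
\bE_k[p]:=\alpha_p\,\beta_{k-p}.
\]
Since \eqref{eq:R} is unchanged, for all $k$ and $0\le s\le d$ we have
\begin{equation}\label{eq:error}
\sum_{p=0}^{d-s}\left(\frac{\bE_k[p+s]}{\bE_k[p]}-1\right)
\bS_k[p+s]\,\overline{\bS_k[p]}=0.
\end{equation}

\emph{Step 1: rows $k$ and $k+d$ have proportional errors.}
For $s=d$, the sum \eqref{eq:error} has one term, so $\bE_k[d]=\bE_k[0]$.
This says that $\beta_k=c\,\beta_{k-d}$ for every $k$, where
$c=\alpha_d/\alpha_0$. Therefore $\bE_{k+d}=c\,\bE_k$, and the factors in
parentheses in \eqref{eq:error} are the same for $k$ and for $k+d$.

\emph{Step 2: the error is constant along each row.}
Fix $k$. We show by induction on $t$ that
\[
\bE_k[t]=\bE_k[d-t]=\bE_k[0],\qquad 0\le t\le d/2.
\]
Step 1 gives the case $t=0$. For $t\ge1$, take $s=d-t$ in
\eqref{eq:error}, so that $p$ runs from $0$ to $t$. The terms with $0<p<t$
vanish, by the induction hypothesis for $p$ and for $t-p$. Only $p=0$ and
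$p=t$ remain, and by Step 1 the equations for rows $k$ and $k+d$ read
\[
\begin{bmatrix}
b_{k-d+t}\,\overline{b_k} & b_{k-d}\,\overline{b_{k-t}}\\[2pt]
b_{k+t}\,\overline{b_{k+d}} & b_k\,\overline{b_{k+d-t}}
\end{bmatrix}
\begin{bmatrix}u\\[2pt] v\end{bmatrix}=0,
\]
where
\begin{align*}
u&=\big(\bE_k[d-t]/\bE_k[0]-1\big)\,a_{d-t}\,\overline{a_0},\\
v&=\big(\bE_k[d]/\bE_k[t]-1\big)\,a_d\,\overline{a_t}.
\end{align*}
By \eqref{eq:generic}, the two products in the determinant have different
magnitudes. Thus $u=v=0$, which completes the induction.

\emph{Step 3: the errors come from a shift.}
By Step 2 with $k=p+q+1$, we have
$\alpha_{p+1}\beta_q=\alpha_p\beta_{q+1}$ for all $0\le p<d$ and all $q$.
So the ratios $\alpha_{p+1}/\alpha_p$ and $\beta_{q+1}/\beta_q$ all equal
one number $\zeta$, and
\[
\alpha_p=\alpha_0\zeta^p,\qquad\beta_q=\beta_0\zeta^q.
\]
Since $\beta_N=\beta_0$, we get $\zeta=\omega^{-n_0}$ for an integer $n_0$.
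Up to global phases, the second pair is therefore the first one shifted by
$n_0$. This proves the precise assertion.

\emph{The exceptional set.}
The difference of the squares of the two sides of \eqref{eq:generic} is a
polynomial in the real and imaginary parts of $\hx_2$. It is not the zero
polynomial: if $b_k=0$ and all other entries equal $1$, then the left side
is $0$, while the right side is $1$ because $0<t<d<N$. Hence, for each band
with $1\le d<N/2$, almost every pair with $\hx_1$ supported in the band
satisfies the hypotheses. Taking $d=\lfloor(N-1)/2\rfloor$ proves the first
assertion for $N\ge3$. For $N\le2$, the spectrum $\hx_1$ has at most one
nonzero entry and $\hx_2$ has at most two, so every change of their phases
is covered by items 1 and 3 of Proposition~\ref{prop:trivial}.
\hfill$\square$

\section{Discussion}\label{sec:discussion}

We have derived the uniqueness theorem for blind FROG from a one-term
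equation and a $2\times2$ determinant. Phases enter only as unimodular
factors, so they never have to be unwrapped. The hypotheses involve only
$|\hx_1|$ and $|\hx_2|$, and can be checked from the spectrometer readings
before any reconstruction. Conjugate reflection, which \cite{bse} allows
for, does not appear in the conclusion. For two different signals it
reverses the delay axis of the trace, and so it generally changes the data.

The argument does not recover the savings of \cite{bee,blind,bce}, which
use a number of samples linear in the signal length and no power spectra.
It reads off full autocorrelations, and for this it needs $2d+1$ delays. It
would be interesting to know whether a similar pairing of rows works with
fewer delays, when the lags in \eqref{eq:R} are aliased.

\appendix

\subsection*{Proof of Proposition \ref{prop:trivial}}

All four operations preserve the power spectra. Formula \eqref{eq:rows}
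holds for a band of any width $d\le N-1$. Operations 1--3 multiply each
vector $\bS_k$ by a unimodular constant, and so preserve $\bZ$. For
operation 3, note that the product of the $p$th and $q$th coefficients of
the two bands is multiplied by $\zeta^{p+q}$, and that the row determines
the integer $p+q$ because $0\le p+q<N$. Operation 4 conjugates the spectrum
and hence turns $\bZ[k,m]$ into $\bZ[k,-m]$. When $\bx_1=\bx_2$ these are
equal, as the substitution $n\mapsto n-m$ in \eqref{eq:Y} shows.
\hfill$\square$

\subsection*{Proof of Proposition \ref{prop:frog}}

Here the single lag $s=1$ suffices. We factor it as in Wigner distribution
deconvolution \cite{wdd}, and then select roots by one known magnitude, in
the spirit of \cite{bp}.

Let $a_0,\dots,a_{d_1}$ and $b_0,\dots,b_{d_2}$ be the Fourier coefficients
in the two bands; we may assume that none vanishes. Since $d_1+d_2<N$, no
index wraps around. After renumbering the rows, \eqref{eq:R} gives
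$\sum_{k=1}^{d_1+d_2-1}\bR_k[1]z^{k-1}=A(z)B(z)$, where
\[
A(z)=\sum_{p=0}^{d_1-1}a_{p+1}\overline{a_p}\,z^p,\quad
B(z)=\sum_{q=0}^{d_2-1}b_q\overline{b_{q+1}}\,z^q.
\]
A second solution, with coefficients $\alpha_pa_p$ and $\beta_qb_q$, yields
polynomials with $A'B'=AB$. The coefficients of $A'$ and $A$ have equal
magnitudes. By Vieta's formula, the sums of their roots have equal
magnitudes as well.

We may discard any set of roots of measure zero. Indeed, $a_0$, the leading
coefficient of $A$ and the roots of $A$ determine $(a_0,\dots,a_{d_1})$
through a smooth map between open subsets of $\mathbb{C}^{d_1+1}$, and such
a map sends null sets to null sets. The same holds for $B$.

1) The roots of $A'$ are chosen among the roots $r_i$ of $AB$. For index
sets $I\ne J$, the real polynomial $|\sum_Ir_i|^2-|\sum_Jr_i|^2$ is not
identically zero. So for almost every pair, $A'$ has the same roots as $A$.
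Then $A'=\zeta A$ and $B'=\overline{\zeta}B$ with $|\zeta|=1$. Comparing
coefficients gives $\alpha_{p+1}=\zeta\alpha_p$ and
$\beta_{q+1}=\zeta\beta_q$, which is a real shift combined with global
phases.

2) Now the roots of $B$ are the conjugates of the roots $r_i$ of $A$, and
likewise for $B'$ and $A'$. Thus the roots of $A'$ arise from the $r_i$ by
conjugating those with $i$ in some set $I$. The sum of the roots keeps its
real part and its magnitude, so its imaginary part is kept or negated. That
is,
\[
\sum_{i\in I}\operatorname{Im}r_i=0\quad\text{or}\quad
\sum_{i\notin I}\operatorname{Im}r_i=0.
\]
For almost every signal this forces $I$ or its complement to be empty.
After a conjugate reflection of the second solution if necessary,
$A'=\zeta A$ with $|\zeta|=1$, and again $\alpha_{p+1}=\zeta\alpha_p$.
\hfill$\square$

\end{document}
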